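# A CRITERION FOR THE EXISTENCE OF MONOTONE METHODS IN STRICTLY CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper treats stochastic programs with a convex integrand, a strictly convex objective and independent observations subject to one moment condition. It gives a necessary and sufficient condition for the existence of a convergent method whose objective values are eventually nonincreasing with probability one. Differentiability is not required. For smooth nondegenerate problems it also determines the exact worst-case factor by which the error must rebound when the condition fails. In particular, if the data are only known to have finite second moments, Gaussian covariance fitting can be made monotone, while least squares regression cannot.

## A CRITERION FOR THE EXISTENCE OF MONOTONE METHODS

We study the problem

$$\min_{x\in D}F_P(x),\qquad F_P(x)=E_Pf(x,\omega). \tag{*}$$

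Here $D$ is an open convex subset of the Euclidean space $E^n$, and $f$ is a known function, convex in $x$ and measurable in $\omega$. The law $P$ is unknown. It satisfies a moment condition $E_PM(\omega)<\infty$, where $M\ge1$ is a given measurable function such that

$$\sup_\omega |f(x,\omega)|/M(\omega)<\infty\qquad\text{for every }x\in D. \tag{1}$$

Call a function $G$ *regular* if it is strictly convex on $D$ and attains its minimum, and write $x(G)$ for its minimizer. Call $P$ *admissible* if $E_PM<\infty$ and $F_P$ is regular.

A *method* receives independent observations $\omega^1,\omega^2,\dots$ with law $P$. After $N$ of them it holds a point $x_N\in D$, which depends measurably on these observations and on an independent random seed. The method is *consistent* if $x_N\to x(F_P)$ in probability for every admissible $P$. It is *monotone* if, for every admissible $P$, with probability one

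$$F_P(x_{N+1})\le F_P(x_N)\qquad\text{for all sufficiently large }N.$$

This is the property that Chepurnoj [1] established for his direct method. His proof uses bounded stochastic subgradients and estimates of Kolmogorov type, which require second moments. Consistency alone needs much less, since minimization of the empirical mean converges under integrability assumptions [2]. We ask exactly when monotonicity can be added to consistency.

A related question was posed in learning theory [3]. Mhammedi [4] obtains monotonicity with high probability for bounded losses. Bousquet et al. [5] obtain monotonicity in expectation for classification. In these works, as in [1], objective values can be estimated at a known rate. Under (1) they generally cannot, because an event too rare to have been observed may change an expectation substantially. This observation goes back to Bahadur and Savage [6]. Dembo and Peres [7] studied its effect on tests that may err finitely often.

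We show that a known rate is not necessary. What matters is whether the possible rare events conflict with each other. Call $k$ a *tail loss* if it is a locally uniform limit of functions $f(\cdot,\omega_l)/M(\omega_l)$ with $M(\omega_l)\to\infty$. Let $\mathcal K$ be the closed convex hull of the tail losses and the zero function. The criterion says that adding one tail loss to the objective never increases another at the optimum:

**(C)** *If $P$ is admissible, $k,k'\in\mathcal K$, and $F_P+tk$ is regular for all $t\in[0,t_0]$, then*

$$k'(x(F_P+t_0k))\le k'(x(F_P)).$$

Theorem 1 states that a consistent monotone method exists if and only if (C) holds. Theorem 2 gives the sharp quantitative form for smooth problems. Examples follow the proofs. The negative results apply also to methods that see only sampled values or subgradients. The two algorithms use the observations themselves and serve to prove existence; no claim is made about their computational cost.

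The idea is as follows. Once large observations are discarded, the objective can be estimated at a known rate, and the discarded part is close to an unknown element of $\mathcal K$. Under (C), raising the truncation level is almost a descent step, whatever that element is. The remaining error is absorbed by a small deliberate retreat from the estimated minimizer. Worsening an answer to make room for later improvement is a device used in [5]. Conversely, if (C) fails, we let the method settle twice and then hide a rare event which turns its last move into an ascent. The main difficulty is to do this without using up the conflict, so that the construction can be repeated forever.

We use the following notation:

- $|x|$ is the Euclidean norm, and $\Delta_G=G-\min G$;
- $B_1\subset B_2\subset\cdots$ are nonempty compact subsets of $D$ whose interiors cover $D$;
- $c_i\ge1$ bounds $|f|/M$ for $x\in B_i$, and $\|g\|=\sum_{i\ge1}2^{-i}c_i^{-1}\max_{B_i}|g|$;
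- $\mathcal H\supset\mathcal K$ is the closed convex hull of zero and all functions $f(\cdot,\omega)/M(\omega)$;
- $d(P,Q)=\int M\,d|P-Q|$, so that $\|F_P-F_Q\|\le d(P,Q)$;
- $\lambda_i=1/i!$ and $\delta_i=\lambda_i^3$;
- $T_i\uparrow\infty$ are levels such that $f(\cdot,\omega)/M(\omega)$ is within $\delta_i$ of $\mathcal K$ in norm whenever $M(\omega)>T_i$;
- $F_i=E_P[f(\cdot,\omega)1_{M\le T_i}]$, and $\hat F_i$ is the corresponding average over the first $N_i$ observations;
- $N_1<N_2<\cdots$ are such that $\Pr\{\|\hat F_i-F_i\|>\delta_i\}\le2^{-i}$ for every $P$.

These objects exist. A pointwise bounded family of convex functions on $D$ is uniformly bounded and equi-Lipschitz on compact subsets [8, Theorem 10.6]. By the Arzelà–Ascoli theorem, $\mathcal H$ is therefore a compact subset of the unit ball, and norm convergence on it coincides with locally uniform convergence. Compactness gives $T_i$. To obtain $N_i$, round the summands to a finite $\delta_i/3$-net of $T_i\mathcal H$ and apply Chebyshev's inequality to the frequencies of the net points.

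We repeatedly use the following *stability* property. If convex functions $G_l$ converge locally uniformly to a regular $G$, then they eventually attain their minima, their minimizers tend to $x(G)$, and $\min G_l\to\min G$. Indeed, on any small sphere around $x(G)$ they eventually exceed their values at the centre.

Ties in the algorithms are resolved lexicographically. Before $N_1$ observations both algorithms hold a fixed point of $D$.

### DESCRIPTION OF ALGORITHM 1

Perform the following steps for $i=1,2,\dots$. The variable $q$ records the last accepted stage.

**Step 1.** Find a minimizer $\hat x_i$ of $\hat F_i$ on $B_i$. Let $U_i$ be the closed ball with centre $\hat x_i$ and radius $\frac12\min\{1,\operatorname{dist}(\hat x_i,E^n\setminus D)\}$.

**Step 2.** Let $r_i$ be the largest distance between points $u,v\in U_i$ for which

$$\tfrac12\hat F_i(u)+\tfrac12\hat F_i(v)-\hat F_i\big(\tfrac{u+v}2\big)\le\sqrt{\delta_i}. \tag{2}$$

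Put $\mu_i=\sqrt{r_i+\delta_i}$.

**Step 3.** Let $y_i$ be the point nearest to $\hat x_i$ among the points $y\in U_i$ satisfying

$$(\hat F_i+k)(y)\ge(\hat F_i+k)(\hat x_i)+\mu_i\qquad\text{for all }k\in\mathcal K. \tag{3}$$

If there is no such point, put $y_i=\hat x_i$.

**Step 4.** If $i=1$ or $|y_i-\hat x_i|\le\mu_q^2$, accept the stage and put $q=i$.

**Step 5.** Hold $x_N=y_q$ for $N_i\le N<N_{i+1}$.

### THEOREM 1

*Let $f$ be convex in $x$ and satisfy (1). A method that is consistent and monotone for all admissible laws exists if and only if (C) holds. More precisely:*

*(a) If (C) holds and $P$ is admissible, then with probability one Algorithm 1 converges to $x(F_P)$, and all but finitely many of its moves strictly decrease $F_P$.*

*(b) If (C) fails, then for every consistent method there are an admissible law $Q$ and nonrandom times $L_1<L_1'<L_2<L_2'<\cdots$ such that, with probability one under $Q$,*

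$$F_Q(x_{L_j'})>F_Q(x_{L_j})\qquad\text{for all sufficiently large }j.$$

**PROOF.** We begin with (a). Write $F=F_P$ and $x^*=x(F)$. By the Borel–Cantelli lemma we may fix a realization on which $\|\hat F_i-F_i\|\le\delta_i$ for all large $i$.

Put $m_i=E_P[M1_{M>T_i}]$. Then $\|F-F_i\|\le m_i\to0$. By stability, $\hat x_i\to x^*$, and $\hat x_i$ eventually minimizes $\hat F_i$ on all of $D$. For large $i$ the balls $U_i$ contain a fixed neighbourhood of $x^*$ and lie in a fixed closed ball $B\subset D$ centred at $x^*$.

Let $A\subset\{M>T_i\}$ be an event and let $m=E_P[M1_A]$. The distance to $\mathcal K$ is convex, so Jensen's inequality shows that $E_P[f1_A]$ is within $m\delta_i$ of $m\mathcal K$. Hence, for large $i$ and all $j>i$, there are $k_i,k_{ij}\in m_i\mathcal K\subset\mathcal K$ with

$$F=\hat F_i+k_i+O(\delta_i),\qquad \hat F_j=\hat F_i+k_{ij}+O(\delta_i)\qquad\text{on }B. \tag{4}$$

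All estimates in this part of the proof are uniform in $j>i$.

**STATEMENT 1.** *We have $\mu_i\to0$, and $F(\hat x_j)\le F(\hat x_i)+O(\mu_i^2)$ for $j>i$.*

Call the left side of (2) the midpoint gap of $\hat F_i$. By strict convexity, the midpoint gap of $F$ is bounded away from zero on pairs in $B$ whose distance is at least a fixed positive number. Since $\hat F_i\to F$ uniformly on $B$, we obtain $r_i\to0$ and $\mu_i\to0$.

Put $G_i=(1-\delta_i)F_i+\delta_iF$. This function is strictly convex and equals $\hat F_i+O(\delta_i)$ on $B$. It is a positive multiple of $F_{P_i}$, where $P_i$ has density proportional to $1_{M\le T_i}+\delta_i1_{M>T_i}$ with respect to $P$.

The functions $G_i+tk_{ij}$, $0\le t\le1$, are within $2m_i$ of $F$. For large $i$ they are therefore regular, their minimizers lie in $U_i$, and $P_i$ is admissible. Put $u=x(G_i)$ and $v=x(G_i+k_{ij})$. Condition (C), which is unaffected by positive scaling of the objective, gives

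$$k_j(v)\le k_j(u). \tag{5}$$

By (4), both $v$ and $\hat x_j$ minimize $\hat F_i+k_{ij}$ on $B$ to within $O(\delta_i)$. The midpoint gap of this function at the pair $v,\hat x_j$ is thus $O(\delta_i)$. Removing the convex term $k_{ij}$ cannot increase the gap. So (2) holds for large $i$, and $|v-\hat x_j|\le r_i$. In the same way $|u-\hat x_i|\le r_i$.

Now use (4) at stage $j$, the inequality $\hat F_j(\hat x_j)\le\hat F_j(\hat x_i)$, and the common Lipschitz constant of $\mathcal K$ on $B$:

$$F(\hat x_j)-F(\hat x_i)\le k_j(\hat x_j)-k_j(\hat x_i)+O(\delta_i)\le k_j(v)-k_j(u)+O(r_i+\delta_i).$$

Together with (5), this proves Statement 1.

**STATEMENT 2.** *For large $i$ a point satisfying (3) exists in $U_i$, and $|y_i-\hat x_i|\to0$.*

We first find a unit vector $e$ such that

$$k(x^*+\epsilon e)\ge k(x^*)\quad\text{for all }k\in\mathcal K\text{ and all }\epsilon>0\text{ with }x^*+\epsilon e\in D. \tag{6}$$

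For $k_0\in\mathcal K$, the values $t\ge0$ for which $x^*$ minimizes $F+tk_0$ form a closed interval containing zero. If this interval is unbounded for every $k_0$, then $x^*$ minimizes every element of $\mathcal K$, and any $e$ will do.

Otherwise take such an interval which is bounded, and take $t_0$ slightly beyond its right end. By stability, $F+tk_0$ is regular on $[0,t_0]$. The point $z=x(F+t_0k_0)$ differs from $x^*$, and (C) gives $k(z)\le k(x^*)$ for all $k\in\mathcal K$. By convexity, the direction of $x^*-z$ satisfies (6).

Fix a small $\epsilon>0$ and put $y=x^*+\epsilon e$. For every $k\in\mathcal K$,

$$(F+k)(y)-(F+k)(x^*)\ge F(y)-F(x^*)>0.$$

Since $\hat F_i\to F$, $\hat x_i\to x^*$ and $\mu_i\to0$, the point $y$ satisfies (3) for large $i$. Hence $\limsup|y_i-\hat x_i|\le\epsilon$, which proves Statement 2.

Every $\mu_q$ is positive, so infinitely many stages are accepted and $x_N\to x^*$. Let $i<j$ be consecutive accepted stages, with $i$ large. By (3) with $k=k_i$ and by (4),

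$$F(y_i)\ge F(\hat x_i)+\mu_i-O(\delta_i).$$

By Step 4 and Statement 1,

$$F(y_j)\le F(\hat x_j)+O(\mu_i^2)\le F(\hat x_i)+O(\mu_i^2).$$

Thus $F(y_j)\le F(y_i)-\mu_i+O(\mu_i^2)<F(y_i)$. Part (a) follows.

We turn to (b). The first step is a version of the contamination argument of [6].

**STATEMENT 3.** *Let $P$ be admissible, $\rho>0$, $h\in\rho\mathcal K$, and let $F_P+h$ be regular. For every $\epsilon>0$ there is an admissible law $P'=(1-p)P+pR$, where $R$ is a probability law, such that*

$$p<\epsilon,\qquad \|F_{P'}-F_P-h\|<\epsilon,\qquad d(P,P')\le2\rho.$$

We can approximate $h$ by a finite sum $\sum a_lf(\cdot,\omega_l)/M(\omega_l)$, where $a_l\ge0$, $\sum a_l\le\rho$, and all $M(\omega_l)$ are as large as we wish. Put mass $a_l/M(\omega_l)$ at $\omega_l$, and call the resulting measure $pR$. Then $F_{P'}-F_P$ is this sum minus $pF_P$, and $d(P,P')\le\rho+pE_PM$. The mass $p$ can be made arbitrarily small. The function $F_{P'}$ is strictly convex because $p<1$, and it attains its minimum by stability. This proves Statement 3.

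We call the passage from $P$ to $P'$ a *move by $h$*, with mass $p$.

The next construction will serve for both theorems. Let $\gamma\ge1$. Consider a set $Z$ of pairs $(G,\rho)$, where $G$ is regular, $\|G\|<\infty$ and $\rho>0$. Call $Z$ a *$\gamma$-family* if it has the following two properties.

**(Z1)** If $(G,\rho)\in Z$ and $A<\infty$, then $(F_P,\rho)\in Z$ for every admissible $P$ with $E_PM\le A$ and $\|F_P-G\|$ sufficiently small.

**(Z2)** If $P$ is admissible and $(F_P,\rho)\in Z$, there are $h_1,h_2,h_3\in\rho\mathcal K$ such that the functions

$$G^1=F_P+h_1,\qquad G^2=G^1+h_2,\qquad G^3=G^2+h_3$$

are regular and

$$\Delta_{G^3}(x(G^2))>\gamma\,\Delta_{G^3}(x(G^1)). \tag{7}$$

Moreover, for every $\rho'>0$ there is $h\in\rho\mathcal K$ with $\|h-h_3\|\le\rho'$ and $(G^2+h,\rho')\in Z$.

**STATEMENT 4.** *Let $P$ be admissible, and let $(F_P,\rho)$ belong to a $\gamma$-family $Z$. For every consistent method there are an admissible $Q$ with $d(P,Q)\le12\rho$ and nonrandom times $L_1<L_1'<L_2<\cdots$ such that, with probability one under $Q$,*

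$$\Delta_{F_Q}(x_{L_j'})>\gamma\,\Delta_{F_Q}(x_{L_j})\qquad\text{for all sufficiently large }j. \tag{8}$$

Start from $P_1=P$ and $\rho_1=\rho$. Round $j$ begins with an admissible $P_j$ such that $(F_{P_j},\rho_j)\in Z$. Take $G^1,G^2,G^3$ from (Z2). By (7) and stability, there is $\eta>0$ such that every convex $G$ with $\|G-G^3\|\le\eta$ attains its minimum and satisfies

$$\Delta_G(v)>\gamma\Delta_G(u)\quad\text{whenever }|u-x(G^1)|\le\eta,\ \ |v-x(G^2)|\le\eta. \tag{9}$$

Put $\rho_{j+1}=\min\{\rho_j/2,\eta/14\}$, and take $h$ from (Z2) for $\rho'=\rho_{j+1}$.

Make three successive moves, by $h_1$, $h_2$ and $h$, obtaining laws $P'$, $P''$ and $P_{j+1}$. By stability and (Z1), their accuracy can be fixed in advance so that all three moves are possible and

$$|x(F_{P'})-x(G^1)|<\eta/2,\qquad |x(F_{P''})-x(G^2)|<\eta/2,$$

$$\|F_{P_{j+1}}-G^3\|\le2\rho_{j+1},\qquad (F_{P_{j+1}},\rho_{j+1})\in Z.$$

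After the first move, use consistency to choose $L_j$ such that $|x_{L_j}-x(G^1)|>\eta$ has probability less than $2^{-j}$ under $P'$. After the second move, choose $L_j'$ such that $|x_{L_j'}-x(G^2)|>\eta$ has probability less than $2^{-j}$ under $P''$. Each time is taken larger than all previous ones.

Finally, require the $l$-th move of the whole construction to have mass at most $2^{-l-1}/L$. Here $L$ is the largest time chosen before that move, and initially $L=1$.

Since $d(P_j,P_{j+1})\le6\rho_j$, the laws converge in $d$ to a law $Q$ with $d(P_j,Q)\le12\rho_j$. In particular $E_QM<\infty$. The masses sum to at most $1/2$, so $Q\ge P/2$ and $F_Q$ is strictly convex. In every round,

$$\|F_Q-G^3\|\le14\rho_{j+1}\le\eta.$$

Thus $Q$ is admissible, and (9) holds with $G=F_Q$.

The moves made after the choice of $L_j$ have total mass at most $2^{-j}/L_j$. They therefore change the probability of any event depending on the first $L_j$ observations and the seed by at most $2^{-j}$. The same holds for $L_j'$. Under $Q$, each of the two exceptional events of round $j$ consequently has probability at most $2^{1-j}$. The Borel–Cantelli lemma and (9) give (8). Statement 4 follows.

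It remains to show that any conflict between tail losses can be renewed at arbitrarily small scales.

**STATEMENT 5.** *Fix $k,k'\in\mathcal K$. Let $Z$ consist of the pairs $(G,\rho)$, $\|G\|<\infty$, for which there is $t_0\in(0,\rho/2]$ such that $G+tk$ is regular for all $t\in[0,t_0]$ and*

$$k'(x(G+t_0k))>k'(x(G)).$$

*Then $Z$ is a $1$-family.*

Property (Z1) follows from stability and the compactness of $[0,t_0]$.

To prove (Z2), let $G=F_P$. For $z=(s,t)$ put

$$G_z=G+sk'+tk,\qquad x_z=x(G_z),\qquad V(z)=\min G_z.$$

By stability, these are defined on a rectangle $[0,s_0]\times[0,t_0]$ with $0<s_0\le\rho/2$, and $x_z$ is continuous there. For two points $z=(s,t)$ and $z'=(s',t')$,

$$V(z')\le G_{z'}(x_z)=V(z)+(s'-s)k'(x_z)+(t'-t)k(x_z).$$

This inequality and the one with $z,z'$ exchanged show that $V$ is continuously differentiable, with

$$V_s(z)=k'(x_z),\qquad V_t(z)=k(x_z).$$

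Fix $s\in(0,s_0)$ so small that $\varphi(t)=V_s(s,t)$ satisfies $\varphi(t_0)>\varphi(0)$. Choose $t_1\in(0,t_0)$ with $\varphi(0)<\varphi(t_1)<\varphi(t_0)$. Let $\tau$ be the first point after $t_1$ at which $\varphi$ equals $\varphi(t_0)$. Then

$$\varphi(t)<\varphi(\tau)\qquad\text{for }t_1\le t<\tau. \tag{10}$$

We claim that there are $\epsilon\in(0,s)$ and $u\in[0,t_1]$ such that the points $a=(s-\epsilon,u)$, $b=(s,u)$ and $c=(s,\tau)$ satisfy

$$G_c(x_b)>G_c(x_a). \tag{11}$$

Observe that

$$G_c(x_b)=V(b)+(\tau-u)V_t(b),\qquad G_c(x_a)=V(a)+\epsilon V_s(a)+(\tau-u)V_t(a).$$

If (11) never held, we would have

$$(\tau-u)\,[V_t(s,u)-V_t(s-\epsilon,u)]\le V(a)+\epsilon V_s(a)-V(b)=o(\epsilon),$$

uniformly in $u\in[0,t_1]$. Divide by $\tau-u\ge\tau-t_1>0$ and integrate over $u$. This gives

$$[V(s,t_1)-V(s-\epsilon,t_1)]-[V(s,0)-V(s-\epsilon,0)]\le o(\epsilon).$$

Dividing by $\epsilon$ and passing to the limit yields $\varphi(t_1)\le\varphi(0)$, contrary to the choice of $t_1$. The claim follows.

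Take $h_1=(s-\epsilon)k'+uk$, $h_2=\epsilon k'$ and $h_3=(\tau-u)k$. These lie in $\rho\mathcal K$, and (11) is (7) with $\gamma=1$.

Given $\rho'>0$, choose $t\in[t_1,\tau)$ with $\tau-t\le\rho'/2$, and put $h=(t-u)k$. Then $\|h-h_3\|\le\rho'$ and $G^2+h=G_{(s,t)}$. By (10), $(G_{(s,t)},\rho')\in Z$. This proves Statement 5.

If (C) fails for $P,k,k',t_0$, then $(F_P,2t_0)$ belongs to this family. Statement 4 gives (b), and the proof of Theorem 1 is complete. ∎

We next determine how close to monotonicity a method can come when (C) fails. For this we assume smoothness:

**(S)** *Each $f(\cdot,\omega)$ is three times continuously differentiable, and the derivatives of $f/M$ in $x$ up to order three are bounded on compact sets, uniformly in $\omega$.*

Under (S), for each $A<\infty$, the functions in $A\mathcal H$ have Hessians that are uniformly bounded and equi-Lipschitz on compact sets. On $A\mathcal H$, norm convergence therefore implies locally uniform convergence of gradients and Hessians. Note that $F_P\in(E_PM)\mathcal H$.

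Call an admissible $P$ *nondegenerate* if the Hessian $H$ of $F_P$ at $x^*=x(F_P)$ is positive definite. Measure gradients with the inner product $\langle a,b\rangle_*=a^TH^{-1}b$ and its norm $|\cdot|_*$. Let $\alpha(P)$ be the supremum of the angles between nonzero vectors $\nabla k(x^*)$, $k\in\mathcal K$, and let $\alpha(P)=0$ if there are none. Define

$$\Gamma(P)=\begin{cases}1,&\alpha(P)\le\pi/2,\\ 1/\sin^2\alpha(P),&\pi/2<\alpha(P)<\pi,\\ \infty,&\alpha(P)=\pi.\end{cases}$$

### DESCRIPTION OF ALGORITHM 2

Perform the following steps for $i=1,2,\dots$.

**Step 1.** Find a minimizer $\hat x_i$ of $\hat F_i$ on $B_i$.

**Step 2.** Let $e_i$ be the Euclidean unit vector in the direction of a longest vector $\nabla k(\hat x_i)$, $k\in\mathcal K$. If all these vectors vanish, take a fixed unit vector.

**Step 3.** Find a minimizer $y_i$ on $B_i$ of $\Phi_i(x)=\hat F_i(x)-\lambda_ie_i^Tx$.

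**Step 4.** Hold $x_N=y_i$ for $N_i\le N<N_{i+1}$.

### THEOREM 2

*Let $f$ be convex in $x$ and satisfy (1) and (S).*

*(a) Algorithm 2 is consistent. If $P$ is nondegenerate and $\gamma>\Gamma(P)$, then with probability one*

$$\Delta_{F_P}(x_{N'})\le\gamma\,\Delta_{F_P}(x_N)\qquad\text{for all sufficiently large }N\text{ and all }N'\ge N.$$

*(b) Let $P$ be nondegenerate and $1\le\gamma<\Gamma(P)$. For every consistent method there are nondegenerate laws $Q$, arbitrarily close to $P$ in $d$, under which (8) holds with probability one along suitable nonrandom times.*

*(c) If the Hessian of every admissible objective is positive definite throughout $D$, then (C) holds if and only if $\alpha(P)\le\pi/2$ for every admissible $P$.*

By (a) and (b), the infimum of the rebound factors $\gamma\ge1$ that a consistent method can guarantee for all nondegenerate laws is exactly $\sup_P\Gamma(P)$.

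**PROOF.** (a) With probability one $\Phi_i\to F=F_P$ locally uniformly, so $y_i\to x^*$ by stability.

Let $P$ be nondegenerate, with $\Gamma=\Gamma(P)<\infty$. By the strong law of large numbers for $M$, all $\hat F_i$ lie in one set $A\mathcal H$, where $A$ depends on the realization. Hence the Hessians of $\Phi_i$ converge locally uniformly to that of $F$.

Put $g_i=-\nabla\Phi_i(x^*)$. For large $i$ we have $\nabla\Phi_i(y_i)=0$, so $g_i=(H+o(1))(y_i-x^*)$. Therefore

$$\Delta_F(y_i)=(\tfrac12+o(1))\,|g_i|_*^2. \tag{12}$$

The relations (4) were obtained without (C). Their remainders are $O(\delta_i)$ on $B$ and have uniformly bounded Hessians. Taylor's formula with a step of length $\sqrt{\delta_i}$ shows that their gradients at $x^*$ are $O(\sqrt{\delta_i})=o(\lambda_i)$. Also $\lambda_j=o(\lambda_i)$ for $j>i$. Thus, uniformly in $j>i$,

$$g_j=\nabla k_j(x^*)+o(\lambda_i),\qquad g_i=\nabla k_j(x^*)+\nabla k_{ij}(x^*)+\lambda_ie_i+o(\lambda_i). \tag{13}$$

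Let $W$ be the convex cone generated by the vectors $\nabla k(x^*)$, $k\in\mathcal K$. If $W=\{0\}$, then (13) gives $|g_j|_*=o(|g_i|_*)$, and (12) finishes the proof.

Otherwise the longest vector in Step 2 has length bounded away from zero for large $i$. Hence $e_i=\bar e_i+o(1)$ with $\bar e_i\in W$. For all $a,b\in W$,

$$|b|_*\le\sqrt\Gamma\,|a+b|_*. \tag{14}$$

Indeed, $|a+b|_*\ge|b|_*$ if $\langle a,b\rangle_*\ge0$, and $|a+b|_*\ge|b|_*\sin\theta$ if their angle $\theta$ is obtuse.

Put $w=\nabla k_j(x^*)+\nabla k_{ij}(x^*)+\lambda_i\bar e_i$. Applying (14) to the last summand gives $\lambda_i=O(|w|_*)$. Applying it to the first gives $|\nabla k_j(x^*)|_*\le\sqrt\Gamma\,|w|_*$. By (13),

$$|g_j|_*\le(\sqrt\Gamma+o(1))\,|g_i|_*.$$

Together with (12), this proves (a).

(b) Choose $k,k'\in\mathcal K$ whose gradients at $x^*$ are nonzero and form an angle $\theta>\pi/2$ with $\gamma\sin^2\theta<1$. Let $Z$ consist of the pairs $(G,\rho)$ with arbitrary $\rho>0$ and the following properties: $G$ is regular, it lies in some $A\mathcal H$, its Hessian at $x(G)$ is positive definite, and the same conditions on $k,k'$ hold at $x(G)$ in the inner product defined by that Hessian.

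These conditions are open under convergence of functions together with their first two derivatives. Hence (Z1) holds.

For (Z2), take $(G,\rho)\in Z$ and let $H$ be the Hessian of $G$ at $x(G)$. Put

$$a=\nabla k'(x(G)),\qquad b=\nabla k(x(G)),\qquad \sigma=-\langle a,b\rangle_*/|a|_*^2>0.$$

If $\theta$ is the angle between $a$ and $b$, then $|\sigma a+b|_*=|b|_*\sin\theta$. Take $h_1=0$, $h_2=\epsilon\sigma k'$ and $h_3=\epsilon k$. The implicit function theorem gives

$$x(G^2)=x(G)-\epsilon\sigma H^{-1}a+o(\epsilon),\qquad x(G^3)=x(G)-\epsilon H^{-1}(\sigma a+b)+o(\epsilon).$$

Consequently,

$$\Delta_{G^3}(x(G^2))=\tfrac12\epsilon^2|b|_*^2+o(\epsilon^2),\qquad \Delta_{G^3}(x(G^1))=\tfrac12\epsilon^2|b|_*^2\sin^2\theta+o(\epsilon^2).$$

For small $\epsilon>0$ the three increments lie in $\rho\mathcal K$, inequality (7) holds, and $(G^3,\rho')\in Z$ for every $\rho'$. So $Z$ is a $\gamma$-family, with $h=h_3$. Apply Statement 4 with a small $\rho$. Since $d(P,Q)\le12\rho$, the resulting law is nondegenerate.

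(c) Put $z_t=x(F_P+tk)$. Differentiating the optimality condition gives

$$\frac d{dt}k'(z_t)=-\nabla k'(z_t)^T\,[\nabla^2(F_P+tk)(z_t)]^{-1}\,\nabla k(z_t).$$

At $t=0$ this shows that (C) implies $\alpha(P)\le\pi/2$. Conversely, by Statement 3, every regular $F_P+tk$ is a limit of objectives of admissible laws with bounded $EM$. If all their angles are at most $\pi/2$, passage to the limit shows that the derivative above is nonpositive. Integration gives (C). ∎

We close with examples. In each of the first four, $M$ expresses a natural integrability assumption for the problem.

**Example 1 (estimation of a mean).** Let $\omega$ range over a closed convex cone $S\ne\{0\}$, and let

$$f=\tfrac12|x|^2-x^T\omega,\qquad M=1+|\omega|.$$

The tail losses are $-x^Tu$ for unit vectors $u\in S$. Thus $\alpha$ is the largest Euclidean angle between two vectors of $S$. A consistent monotone estimator for all integrable laws on $S$ exists exactly when $\alpha\le\pi/2$. It exists on a half-line and on an orthant. For an obtuse cone the optimal rebound factor of the squared error is $1/\sin^2\alpha$. On the whole line no finite factor can be guaranteed.

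**Example 2 (least squares).** Let $\omega=(a,y)$ be unrestricted, and let

$$f=(y-a^Tx)^2,\qquad M=1+|\omega|^2.$$

A law with finite second moments is admissible, and nondegenerate, exactly when $Eaa^T$ is positive definite. Every $f(\cdot,\omega)/|\omega|^2$ with $\omega\ne0$ is a tail loss. For $a\ne0$, the choices $y=a^Tx^*\pm1$ give opposite gradients at $x^*$. Hence $\Gamma(P)=\infty$ for every admissible law. No consistent method is monotone, even up to a fixed constant factor.

**Example 3 (Gaussian covariance fitting).** Let $D$ be the cone of positive definite symmetric matrices, and let

$$f(X,\omega)=\omega^TX\omega-\ln\det X,\qquad M=1+|\omega|^2.$$

The admissible laws are those with a finite positive definite matrix $\Sigma=E\omega\omega^T$; they need not be Gaussian. The elements of $\mathcal K$ have the form $k(X)=\operatorname{tr}(XA)$ with $A$ positive semidefinite. The minimizer $x(F_P+tk)=(\Sigma+tA)^{-1}$ is nonincreasing in $t$ in the semidefinite order. So (C) holds, under the same moment assumption as in Example 2.

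**Example 4 (simple recourse).** Let $\omega=(q,b)$, where the penalties $q_l$ are nonnegative and the demand vector $b$ lies in a bounded set. Let

$$f=c(x)+\sum_l q_l\max\{b_l-x_l,0\},\qquad M=1+|q|,$$

where $c$ is strictly convex and submodular on $E^n$ and has bounded level sets. Then $F_P$ is submodular, and every $k\in\mathcal K$ is nonincreasing in each coordinate.

We use the argument of Topkis [9]. For $u=x(F_P)$ and $v=x(F_P+tk)$, submodularity gives $F_P(u\vee v)\le F_P(v)$, and also $k(u\vee v)\le k(v)$. By uniqueness $v=u\vee v\ge u$, so (C) holds. This nonsmooth problem therefore has a consistent monotone method even when the penalties are merely integrable.

**Example 5 (a stronger moment).** In any problem satisfying (1), replace $M$ by $\psi(M)$, where $\psi$ is increasing, $\psi(t)\ge t$ and $\psi(t)/t\to\infty$. Then $\mathcal K=\{0\}$, and (C) holds. Any prescribed superlinear strengthening of the moment condition, however slight, gives a consistent monotone method for the admissible laws.

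The restriction to strictly convex objectives matters. For $f=\omega_1|x-1|+\omega_2|x+1|$ with integrable $\omega_1,\omega_2\ge1$, the tail losses pull in opposite directions. Nevertheless, the empirically better of the points $\pm1$ is eventually optimal. We do not obtain a criterion for objectives that are only convex.
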